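# Learning an a priori tour from a few days of demand

Claude

*Autonomous unpublished manuscript*

### Abstract

Consider a depot and $n$ customers in $\mathbb R^d$, each present on a given day with an unknown probability, independently of the others. We ask how many days must be observed before a nearly optimal *a priori* tour can be chosen. We show that $C(\epsilon)\,d\log(2d)$ days suffice to come within a factor $1+\epsilon$ of the optimum in expectation, whatever the number of customers and their probabilities. For fixed $d$ and $\epsilon$ the tour is computed in $O(n\log n)$ expected time in the real RAM model. We also show that the dependence on the dimension is necessarily polynomial: $\Omega(\sqrt d)$ days are needed to guarantee a factor $6/5$, even with unlimited computation.

**Key words.** a priori optimization, probabilistic traveling salesman problem, sample complexity, approximation schemes.

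## Introduction

This paper concerns the amount of information needed to design an *a priori* tour. Bertsimas, Jaillet and Odoni (1989) point out two advantages of the spacefilling curve heuristic. It can be used when the probabilities are not known, and it takes $O(n\log n)$ time, less than their formula needs to evaluate a single tour. The price is a logarithmic factor in the worst case. Their local improvement heuristics give better tours, but require the probabilities and quadratic memory.

A planner usually has neither the probabilities nor complete ignorance, but a record of past days. How long must this record be if the tour is to be nearly optimal, and can the speed of the spacefilling curve be kept?

One would expect the required record to grow with the instance. When the probabilities are small, almost none of tomorrow's customers appear in a short record, so their probabilities cannot be estimated. They must nevertheless be placed correctly in the tour. We show that in the plane a number of days depending only on the desired accuracy is enough.

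**The probabilistic traveling salesman problem.** We are given a set $V$ of $n$ points in $\mathbb R^d$. A *day* is a random subset $S$ containing each $x\in V$ independently with probability $p_x$. One known point $o$, the depot, has $p_o=1$. An *a priori* tour $\tau=(x_0,\dots,x_n)$, with $x_0=x_n=o$, is followed every day with the absent customers skipped. Its length $L_\tau(S)$ satisfies

$$E[L_\tau]=\sum_{i<j}|x_i-x_j|\,p_{x_i}p_{x_j}\prod_{i<l<j}(1-p_{x_l}).\tag{1}$$

Let $\tau_p$ minimize (1), and write $\mathrm{OPT}=E[L_{\tau_p}]$.

**The problem with a record.** A procedure receives $V$, $o$ and some independent days, but not $p$. It returns a tour through all of $V$. Its *expected cost* is (1), averaged over the record and over its own random choices.

Section 1 reviews related work and Section 2 states the results. Section 3 divides the problem into local pieces, and Section 4 shows that each piece has a good solution with a short description. Section 5 gives the algorithm. The appendices contain the dynamic program and the proof of the lower bound.

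## 1 Literature review

**Tours chosen without data.** The problem is due to Jaillet (1985). The spacefilling curve has ratio $O(\log n)$ in the plane, and this is tight for that curve (Platzman and Bartholdi (1989), Bertsimas and Grigni (1989)). No tour chosen without data has a bounded ratio, even in the plane (Hajiaghayi, Kleinberg and Leighton (2006)).

**Tours built from a sample.** Shmoys and Talwar (2008) obtain ratio 4 in any metric from a single day. They tour the sampled customers and attach every other customer to the nearest one. Garg et al. (2008) independently obtained a constant ratio. Blauth et al. (2023) bring the ratio below 3.1 by changing the sampling probabilities. These are the closest earlier results. We know of no published guarantee approaching 1 on arbitrary instances in the plane, even for known probabilities.

**Methods we use.** Declaring some customers always present, or "black", is the device used in Appendix B of Bertsimas, Jaillet and Odoni. Choosing them by sampling follows Shmoys and Talwar. The random grids and the dynamic program come from Arora (1998) and Rao and Smith (1998). Linearizing a quadratic objective by a small sample goes back to Arora, Karger and Karpinski (1999). Describing a capacitated assignment by additive weights is as in Aurenhammer, Hoffmann and Aronov (1998). The lower bound uses the bilinear forms graph of Delsarte (1978).

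## 2 How many days are needed

Running times refer to a real RAM with floors, logarithms, square roots and uniform random numbers.

**Theorem 1.** *For every $\epsilon>0$ there is a constant $C(\epsilon)$ with the following property. For every $d$, a randomized algorithm observing at most $C(\epsilon)\,d\log(2d)$ days has expected cost at most $(1+\epsilon)\mathrm{OPT}$ on every instance in $\mathbb R^d$ with a depot and independent customers. For fixed $d$ and $\epsilon$ its expected running time is $O(n\log n)$.*

If $p$ is known, the days can be simulated. Theorem 1 therefore also gives an approximation scheme for known probabilities, with the running time of the spacefilling curve heuristic up to a constant factor.

The record does not grow with $n$, but it must grow with $d$.

**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently large $d$, some finite set $V\subset\mathbb R^d$ with a depot has the following property. Every procedure observing at most $c\sqrt d$ days has expected cost greater than $\frac65\mathrm{OPT}$ for some vector $p$.*

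The idea of Theorem 2 is to place each customer in $2^{\Omega(\sqrt d)}$ tight clusters, very few of which carry real demand. A short record cannot tell these from the clusters that look busy by chance. The proof is in Appendix B.

For Theorem 1 we take $\epsilon\le1/10$ and prove the ratio $1+O(\epsilon)$, which suffices after rescaling $\epsilon$. Except in running times, $O(\cdot)$ hides absolute constants. "Bounded" means bounded in terms of $d$ and $\epsilon$. We repeatedly use two facts: deleting a point never lengthens a route, and moving a point by $t$ changes the length by at most $2t$.

## 3 Black points and districts

Keep each customer of the first day with probability $\epsilon$, and add the depot. Call the resulting set $H$ *black* and the other customers *white*. From now on the black points are visited every day, which can only increase the cost of a tour.

The black points cut $\tau_p$ into stretches. For a stretch $\lambda$, let $R_\lambda$ be its expected length given $H$, and let $m_\lambda$ be the sum of the probabilities of its white customers.

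**Lemma 1.** *With expectations taken over $H$,*

$$E\sum_\lambda R_\lambda\le(1+\epsilon)^2\mathrm{OPT},\qquad E\sum_xp_x\operatorname{dist}(x,H)\le\frac{\mathrm{OPT}}\epsilon,\qquad E\sum_\lambda R_\lambda m_\lambda=O\Big(\frac{\mathrm{OPT}}\epsilon\Big).$$

**Proof.** Let $S$ be a new day. The set $S\cup H$ contains the customers independently, with probabilities between $p_x$ and $(1+\epsilon)p_x$. The first bound follows term by term from (1).

For $x\ne o$, the event $x\in H$ has probability $\epsilon p_x$ and is independent of $H\setminus\{x\}$. Hence

$$\epsilon\,E\sum_xp_x\operatorname{dist}(x,H)\le E\sum_{x\in H\setminus\{o\}}\operatorname{dist}(x,H\setminus\{x\})\le E[L_{\tau_p}(H)]\le\mathrm{OPT}.$$

For the third bound, condition on $x_i$ and $x_j$ being consecutive in $S\cup H$. Let $m_{ij}$ be the total probability of the customers strictly between them. The run of white customers following $x_j$ has expected total probability at most
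$$\sum_{l>j}p_{x_l}\prod_{j<l'<l}(1-\epsilon p_{x_{l'}})\le1/\epsilon,$$
and so does the run preceding $x_i$. The stretch containing this step thus has conditional mean $m_\lambda$ at most $m_{ij}+2+2/\epsilon$.

The part $2+2/\epsilon$ contributes $O(\mathrm{OPT}/\epsilon)$. Since $1-p\le e^{-p/2}(1-p/2)$ and $me^{-m/2}\le1$,
$$m_{ij}\prod_{i<l<j}(1-p_{x_l})\le\prod_{i<l<j}(1-p_{x_l}/2).$$
By (1), the part $m_{ij}$ contributes at most $4(1+\epsilon)^2$ times the cost of $\tau_p$ when all probabilities other than $p_o$ are halved. This is $O(\mathrm{OPT})$. □

**Preparation.** Let $\Delta$ be the largest distance from $o$ to a black point, so that $E[2\Delta]\le\mathrm{OPT}$. If $\Delta>0$, round all points to a lattice of mesh $\epsilon\Delta/(n^2\sqrt d)$. This changes every tour length, and each sum in Lemma 1, by $O(\epsilon\Delta)$. We identify coincident black points. A white customer located at a black point is served there at no cost and is ignored.

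For each remaining white $x$, choose a black point $b(x)$ with
$$r(x):=|x-b(x)|\le(1+\epsilon)\operatorname{dist}(x,H).$$
This takes $O(n\log n)$ time in all (Arya et al. (1998)). Put $A=\sum_xp_xr(x)$. Then $E[A]=O(\mathrm{OPT}/\epsilon)$.

**Plans.** A *leg* consists of two black ends, possibly equal, and a sequence of white customers between them. A leg without customers is a *segment*. The *spoke* of $x$ is the leg $(b(x),x,b(x))$.

A *plan* is a collection of legs containing each white customer once, whose pairs of ends form a connected multigraph on $H$ with even degrees. Its cost is the expected total length of its legs. Following an Euler tour and skipping repeated black points turns a plan into an *a priori* tour of no greater cost.

We need the following elementary fact.

**Lemma 2.** *Suppose several white customers of a plan share a location, and have probabilities $p_1,\dots,p_l$. They can be replaced, at no increase in cost, by one customer of probability $1-\prod_t(1-p_t)$ occupying the position of one of them.*

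**Proof.** Choose position $t$ with probability proportional to $p_t\prod_{t'<t}(1-p_{t'})$. The resulting route is distributed as the old route with all but the lowest-numbered present member of the group deleted. So the average cost does not increase, and some position achieves at most the average. □

**Grids.** Set
$$B=\big\lceil(2\epsilon^{-3})^{1/\epsilon^2}\big\rceil,\qquad\delta=\epsilon^4/B^2,$$
and let $g$ be the least integer with $B^{g-1}\ge4d/\epsilon^2$. Let $s_j=B^{j+\theta}$ for $j\in\mathbb Z$, with $\theta$ uniform in $[0,1)$.

Take nested cubic grids, the grid of *level* $j$ having side $s_j$ and a uniform shift. Given the grids up to level $j$, the next is chosen uniformly among its $B^d$ possible positions. The *representative* of a cell that meets $H$ is its black point of least index. It also represents every smaller cell containing it.

**Sites.** A white customer has *class* $i$ if $s_{i-1}<r(x)\le s_i$. Group the customers of class $i$ by the cubes of an unshifted grid of side $s_{i-g}$, and call the first member of each group its *site*. Each $x$ is within $\epsilon^2s_{i-1}\le\epsilon^2r(x)$ of its site. Moving all customers to their sites therefore changes the cost of any plan by at most $2\epsilon^2A$. A site $z$ is present when some member of its group is, and $q_z$ denotes the probability of this event.

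**Districts.** For a class $i$ and a cell $C$ of level $i+g$, the sites $z$ of class $i$ with $b(z)\in C$ form a *district* $Q$, if there are any. Its *terminals* are the representatives of the cells of level $i-g$ inside $C$. A district has at most
$$N=(4B^{2g})^d$$
sites and at most $N$ terminals. Put $D_Q=2s_i$ and $m_Q=\sum_{z\in Q}q_z$. Since $s_i<Br(x)$ for every $x$ of class $i$,

$$\sqrt\delta\sum_QD_Qm_Q\le2\epsilon^2A.\tag{2}$$

A *local leg* of $Q$ joins two terminals and carries only sites of $Q$. Its second end and its sites must lie within $D_Q/2$ of its first end. A *local plan* places every site of $Q$ on its spoke or on a local leg.

**Lemma 3.** *There is a plan on the sites, consisting of segments and one local plan for each district, whose cost averaged over $H$ and the grids is at most $(1+O(\epsilon))\mathrm{OPT}$. On each of its local legs, $\sum q_z\ge\delta$.*

**Proof.** Start with the stretches of $\tau_p$ as legs. Consider one of them, with ends $u,v$ and $R=R_\lambda$.

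*Distant customers.* Transfer the customers with $|x-u|>R/\epsilon$ to spokes, one at a time. Let $\ell$ be the length of the current leg without $x$. It is independent of the presence of $x$ and has mean at most $R$. The two neighbors of $x$ are within $\ell$ of $u$ and of each other. Removing $x$ therefore saves, in expectation, at least
$$p_x(2|x-u|-3R)\ge(2-3\epsilon)p_x|x-u|.$$
Its spoke costs at most $2(1+\epsilon)p_x|x-u|$, which is at most $1+3\epsilon$ times the saving. The savings total at most $R$, so the net loss is at most $3\epsilon R$.

*Customers close to a black point.* Transfer those with $r(x)\le\epsilon^2R$ to spokes. This costs at most $2\epsilon^2Rm_\lambda$. The remaining customers satisfy $\epsilon^2R<r(x)\le2R/\epsilon$. If none remain, the leg is a segment and we leave it.

*Badly placed legs.* With probability at most $\log(2\epsilon^{-3})/\log B\le\epsilon^2$, some $s_j$ lies in $[\epsilon^2R,2R/\epsilon]$. Otherwise there is an $i$ with
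$$s_{i-1}<\epsilon^2R,\qquad2R/\epsilon<s_i.$$
All remaining customers then have class $i$, and they and $v$ lie within $s_i/2$ of $u$. With probability at most $4d/B^g\le\epsilon^2$, the cube of side $4s_i$ centered at $u$ is cut by the grid of level $i+g$.

If either event occurs, transfer all remaining customers of the leg to spokes. Over all legs this costs at most $4\epsilon^2A$ in expectation.

If neither occurs, then $u$, $v$ and the points $b(z)$ for the sites of these customers lie in one cell of level $i+g$. The sites thus belong to one district. Move the two ends to the representatives of their cells of level $i-g$, and join the old ends to the new ones by segments. This costs at most $4\epsilon^2s_{i-1}\le\epsilon R$.

*Merging.* Move every customer to its site $z$, and attach its spoke, if it has one, at $b(z)$. This adds at most $2\epsilon^2A$ and multiplies the spoke costs by at most $1+\epsilon$. Apply Lemma 2 to each group. Every leg other than a segment or a spoke is now local.

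Finally, replace each local leg with $\sum q_z<\delta$ by a segment and spokes. This costs at most $2\delta s_i\le\epsilon R$, where $R$ belongs to the stretch from which the leg came. By Lemma 1, all the losses together have expectation $O(\epsilon)\mathrm{OPT}$. □

## 4 Short descriptions of local plans

A district may have exponentially many sites in $d$, so we cannot afford to estimate their probabilities. Instead we restrict the local plans to a small family that does not depend on the probabilities.

Fix a district, and write $D=D_Q$ and $m=m_Q$. Let $T_{\max}=\lfloor3N\delta^{-2}\rfloor$. For each site $z$ and each $1\le j\le T_{\max}$, draw $\zeta_{jz}$ independently and uniformly from $[0,\delta D]$. These numbers serve to break ties.

A *rule of size* $T\le T_{\max}$ specifies the following.

1. A list of pairs of terminals, each pair at distance at most $D/2$, which will be the ends of the legs. Each leg has one or more consecutive *slots*. There are at most $T$ slots in all, numbered from 1. An extra slot 0 stands for the spokes. A site is *eligible* for slot 0, and for the slots of the legs whose first end is within $D/2$ of it.
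2. For each slot $j\ge1$, a real *toll* $\pi_j$ and a list of $\lceil\delta^{-2}\rceil$ *witnesses*, chosen among the sites and terminals with repetition allowed. We put $\pi_0=0$.
3. At most $2T$ exceptional sites, each with a prescribed eligible slot.

Let $c_0(z)=2r(z)$. For $j\ge1$, let $c_j(z)$ be $\zeta_{jz}$ plus twice the average distance from $z$ to the witnesses of slot $j$. Every site that is not exceptional goes to the first eligible slot minimizing $c_j(z)+\pi_j$. Within a slot, the sites are visited in order of index.

The local plans so obtained form the *menu* of the district. Let $T(P)$ be the least size of a rule producing $P$. The only plan of size 0 is the plan $P_0$ consisting entirely of spokes.

The tolls matter only through the signs of at most $h=N(T+1)^2$ affine functions on $\mathbb R^T$. These have at most $\sum_{i\le T}2^i\binom hi\le(2h+1)^T$ sign patterns. Counting the other choices directly gives

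$$\#\{P:T(P)\le T\}\le e^{\Lambda T},\qquad\Lambda=O\big(\delta^{-2}\log(N/\delta)\big).\tag{3}$$

The menu can be listed in bounded time.

**Lemma 4.** *Almost surely the following holds. Take any local plan with $\sum q_z\ge\delta$ on each local leg. The menu contains a plan $P$ whose local legs have the same ends, with $T(P)\le3m\delta^{-2}$ and cost larger by at most $O(\sqrt\delta\,Dm)$.*

**Proof.** If there are no local legs, take $P_0$. Otherwise, first replace $q_z$ by $\min(q_z,1-\delta)$. This changes the cost of every local plan by $O(\delta Dm)$. Put $w_z=-\ln(1-q_z)$, and let
$$W=\sum_zw_z\le2m\ln(1/\delta).$$
Sites that are on spokes and have $q_z>\delta$ are declared exceptional and stay where they are. There are at most $m/\delta$ of them.

*A continuous description.* Represent a leg with ends $u,v$ by a step function $f$ on an interval $[0,w]$, which takes the value $z$ for a time $w_z$. Visiting $f(t)$ at the points $t$ of a unit Poisson process reproduces the random route. Its expected length is

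$$\begin{aligned}\Psi(f)={}&\tfrac12\iint e^{-|s-t|}|f(s)-f(t)|\,ds\,dt\\&+\int\big(e^{-t}|f(t)-u|+e^{t-w}|f(t)-v|\big)dt+e^{-w}|u-v|.\end{aligned}$$

Define
$$\phi_t(z)=\int e^{-|s-t|}|z-f(s)|\,ds+e^{-t}|z-u|+e^{t-w}|z-v|.$$

By a theorem of Schoenberg (1938), there is a map $\Phi$ from $\mathbb R^d$ into a Hilbert space with $\|\Phi x-\Phi y\|^2=|x-y|$. For another step function $f'$ on $[0,w]$, put $U_t=\Phi f'(t)-\Phi f(t)$. Expanding the squares gives
$$\Psi(f')-\Psi(f)=\int\big[\phi_t(f'(t))-\phi_t(f(t))\big]dt-\iint e^{-|s-t|}\langle U_s,U_t\rangle\,ds\,dt.$$
The kernel $e^{-|s-t|}$ is positive semidefinite, so

$$\Psi(f')-\Psi(f)\le\int\big[\phi_t(f'(t))-\phi_t(f(t))\big]dt.\tag{4}$$

*Slots and witnesses.* Cut the interval of each leg into as few slots of length at most $\delta$ as possible. There are at most $m/\delta$ legs, so there are at most $(W+m)/\delta\le3m\delta^{-2}$ slots. For an eligible $z$, the value $\phi_t(z)$ varies by $O(\delta D)$ within a slot.

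Fix a time $t$ in slot $j$. The weights defining $\phi_t$ total 2. Hence $\phi_t(z)=2E|z-Y|$ for a random site or end $Y$ of the leg. Normalize so that $\Phi u=0$. Then
$$|z-Y|=\|\Phi z\|^2+\|\Phi Y\|^2-2\langle\Phi z,\Phi Y\rangle,$$
and both squared norms are at most $D$.

Draw $\lceil\delta^{-2}\rceil$ independent copies of $Y$. The sample means of $\|\Phi Y\|^2$ and of $\Phi Y$ have expected errors at most $\delta D$ and $\delta\sqrt D$, respectively. So some choice of witnesses satisfies

$$|c_j(z)-\phi_t(z)|=O(\delta D)\quad\text{for all eligible }z\text{ and all }t\text{ in slot }j.\tag{5}$$

*Tolls.* Consider the transportation problem of minimizing $\sum c_j(z)y_{zj}$ over $y\ge0$. Each nonexceptional site distributes its weight $w_z$ among its eligible slots. Each slot $j\ge1$ must receive exactly its length, while slot 0 is unconstrained. The given plan supplies a feasible solution $y^0$. Let $y$ be an optimal one.

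Fill each slot according to $y$, in order of index. This is a plan in which $z$ is split into independent copies with probabilities $1-e^{-y_{zj}}$. Its spokes, other than the exceptional ones, cost at most $\sum c_0(z)y_{z0}$. The corresponding old spokes cost at least $(1-\delta)\sum c_0(z)y^0_{z0}$. By (4), (5) and the optimality of $y$, the total cost has increased by at most
$$O(\delta DW)=O(\sqrt\delta\,Dm).$$

Linear programming duality gives tolls, with $\pi_0=0$, such that $y_{zj}>0$ only when $j$ minimizes $c_j(z)+\pi_j$. Join each site to its minimizing slots.

A cycle in this bipartite graph would make an alternating sum of the $c_j(z)$ vanish, since the tolls cancel. Such a sum involves some $\zeta_{jz}$ with coefficient $\pm1$, so it vanishes with probability zero. There are finitely many cycles and choices of witnesses, so almost surely the graph is always a forest.

Consequently, the number of sites with more than one minimizing slot is at most the number of slots $j\ge1$. Merge the copies of each such site by Lemma 2 and declare it exceptional. The result is produced by a rule of size $\lfloor3m\delta^{-2}\rfloor$. Restoring the original $q_z$ costs another $O(\delta Dm)$. □

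## 5 The algorithm and its guarantee

It remains to choose one plan from each menu and to connect the choices. The connection is handled by the next lemma, which is proved in Appendix A.

**Lemma 5.** *From $H$ and the grids one can construct, in expected time $O(n\log n)$, a graph $G'$ on $H$ with the following properties.*

*(a) In any plan, the segments can be replaced by edges of $G'$, each used at most twice. Their total length $L$ becomes at most $(1+\epsilon)^2L+Z$. Here $Z$ does not depend on the plan, and its mean over the grids is at most $\epsilon\,\mathrm{MST}(H)$.*

*(b) Give the menu items arbitrary scores, and score each edge of $G'$ by its length. Among the plans made of such edges and one item from each menu, one of least total score can be found in expected time $O(n\log n)$.*

Put $\gamma=\delta^3$ and $k=\lceil\gamma^{-3}(\Lambda+1)\rceil$.

**Algorithm**

1. Use the first day to choose $H$. Construct the sites, districts, menus and $G'$.
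2. Observe $k$ more days. Score each menu item $P$ of district $Q$ by its average length on these days, plus $\gamma D_QT(P)$.
3. Find a plan of least total score.
4. Convert it to a tour, replacing each site by the members of its group.

The penalty in Step 2 prevents a complicated rule from being chosen merely because it fits the record. To quantify this, condition on Step 1. Let $F_P(S)$ be the length of $P$ on day $S$ minus that of $P_0$. Let $X(P)$ be the mean of $F_P$ minus its average over the $k$ days.

**Lemma 6.** *For every district,*
$$E\max_P\big[X(P)-\gamma D_QT(P)\big]\le12\gamma D_Qm_Q.$$

**Proof.** Scale so that $D_Q=1$, and write $m=m_Q$. Changing the presence of one site changes $F_P$ by at most 2. Reveal the sites one at a time. The martingale increment for $z$ has absolute value at most 2 and conditional variance at most $4q_z$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
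$$E\,e^{\gamma kX(P)}\le e^{4\gamma^2km}.$$

By Jensen's inequality and (3), the expected maximum is at most
$$\frac1{\gamma k}\log\Big(e^{4\gamma^2km}\sum_{T\ge0}e^{(\Lambda-\gamma^2k)T}\Big)\le4\gamma m+\frac1{\gamma k}.$$
If $m\ge\gamma/8$, this is at most $12\gamma m$.

Suppose $m<\gamma/8$, and let $\bar m$ be the average number of sites present per day. Since $|F_P(S)-F_P(\emptyset)|$ is at most twice the number of sites present, $X(P)\le2(m+\bar m)$. For $T(P)\ge1$ this gives
$$X(P)-\gamma T(P)\le2(\bar m-m)-\gamma/2\le2(\bar m-m)^2/\gamma.$$
The last expression also bounds $X(P_0)=0$. Its mean is at most $2m/(\gamma k)\le2\gamma m$. □

**Proof of Theorem 1.** Apply Lemmas 3, 4 and 5(a) in turn. They produce a plan $P^*$, feasible in Step 3, with $T(P^*_Q)\le3m_Q\delta^{-2}$ in each district. By (2) and Lemma 1, its expected cost is at most $(1+O(\epsilon))\mathrm{OPT}$. It does not depend on the last $k$ days, so $E[X(P^*_Q)]=0$.

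Let $\hat P$ be the plan chosen. Its score is at most that of $P^*$, so its cost exceeds the cost of $P^*$ by at most
$$\sum_Q\Big(X(\hat P_Q)-\gamma D_QT(\hat P_Q)-X(P^*_Q)+\gamma D_QT(P^*_Q)\Big).$$
By Lemma 6, the conditional mean of this sum is at most $(12\gamma+3\delta)\sum_QD_Qm_Q$. By (2), its overall mean is $O(\epsilon)\mathrm{OPT}$.

Returning the customers to their true locations costs $2\epsilon^2A+O(\epsilon\Delta)$, whose mean is also $O(\epsilon)\mathrm{OPT}$. This proves the guarantee.

Since $\log N=O(d\log(dB))$, the number of days is
$$k+1\le\exp\big(O(\epsilon^{-2}\log(1/\epsilon))\big)\,d\log(2d).$$
Sites and districts are found by sorting. There are at most $n$ districts, and each menu is built and scored in bounded time. With Lemma 5, the expected running time is $O(n\log n)$. □

## 6 Some concluding remarks

In a space of fixed dimension, the number of days needed to design a nearly optimal *a priori* tour does not depend on the size of the service area or on the number of customers. More customers create more decisions, but they also make each day more informative, and the two effects balance district by district.

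Our constants are far too large for practical use. The proofs also rely on independence and on the depot. We have not determined the exact dependence on the dimension: for fixed $\epsilon\le1/5$ the number of days lies between $\Omega(\sqrt d)$ and $O(d\log d)$. It would be interesting to close this gap, and to ask the same question for the probabilistic spanning tree and vehicle routing problems.

## Appendix A: Proof of Lemma 5

We may assume $|H|\ge2$. For fixed $d$ and $\epsilon$, Gudmundsson, Levcopoulos and Narasimhan (2002) construct in $O(n\log n)$ time a graph $G$ on $H$ with the following properties. It has $O(n)$ edges, its total length is a bounded multiple of $\mathrm{MST}(H)$, and it joins any two points by a path at most $1+\epsilon$ times their distance. Order its edges by length. Fix $\theta$ and a large bounded integer $h$.

**Construction.** For an edge $e=uv$, let $i(e)$ be the largest level with $s_{i(e)}\le B^{-h}|e|$. Let $\hat e$ join the representatives of the cells of level $i(e)$ containing $u$ and $v$. We connect $u$ to its end of $\hat e$ through the representatives of the successive cells containing $u$, and likewise $v$. Call these *vertical edges*. Their total length is at most $4\sqrt d\,s_{i(e)}$.

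Say that $e$ *leads* at level $j$ if its ends lie in different cells of that level, and no earlier edge joins the same two cells. An edge that leads at one level leads at all lower levels. Let $j(e)$ be the first level $j\ge i(e)$ at which $e$ does not lead.

If the ends of $e$ share a cell of level $j(e)+h$, *keep* $\hat e$. Otherwise *drop* it. In that case an earlier edge $f$ leads between the same two cells of level $j(e)$, and
$$i(f)\le i(e)\le j(e)<j(f).$$
Add two *links* joining the corresponding ends of $\hat e$ and $\hat f$. Each link lies within a cell of level $j(e)$.

The graph $G'$ consists of the kept edges, the links and the vertical edges.

**Length.** Let $M_j$ be $s_j$ times the number of hyperplanes of level $j$ separating $u$ from $v$. Each such hyperplane belongs to the next grid with conditional probability $1/B$. So $M_j$ is a nonnegative martingale with mean $\|u-v\|_1\le\sqrt d\,|e|$, and $j(e)$ is a stopping time.

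If $\hat e$ is dropped, then $M_{j(e)+h}\ge B^hs_{j(e)}$. Optional stopping gives
$$E\big[s_{j(e)};\ \hat e\text{ is dropped}\big]\le B^{-h}\sqrt d\,|e|.$$
Let $Z$ be twice the total length of the links and vertical edges. Its mean is $O(dB^{-h})$ times the length of $G$. For large $h$ this is at most $\epsilon\,\mathrm{MST}(H)$.

Following the links, we can replace any edge $e$ of $G$ by a walk made of vertical edges, links and one kept edge $\hat f$ with $|f|\le|e|$. For large $h$, we have $|\hat f|\le(1+\epsilon)|e|$.

Now replace the segments of a plan by paths in $G$, and then by these walks. Whenever an edge occurs three or more times, delete two copies. Parity and connectivity are preserved, which proves (a).

**Exposed points.** Assign each edge of $G'$ to the smallest cell containing it, and each district to its own cell. A black point in a cell $C$ of level $j$ is *exposed* if it represents $C$, or if it is an end or terminal of something assigned above $C$. We claim that $C$ has a bounded number of exposed points.

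Terminals of higher districts represent cells of level greater than $j-2g$, so boundedly many lie in $C$. A vertical edge can leave $C$ only at its representative.

A kept edge or link leaving $C$ does so at an end of some $\hat e$ with $j(e)>j-h$. If $i(e)>j-h$, this end represents a cell of level $j-h$, and $C$ has boundedly many such cells. Otherwise $e$ leads at level $j-h$, has an end in $C$, and has length less than $s_{j+1}$. It is then determined by one of boundedly many pairs of cells. This proves the claim.

**Dynamic program.** For each cell we make a table indexed by the degree parities of its exposed points and by their partition into components. An entry records the least score of the choices assigned to the cell and its descendants. We require that every unexposed point have even degree and be connected to an exposed point.

Each table is computed in bounded time from those of the children. Indeed, only one district, and boundedly many distinct edges, are assigned to a cell.

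Let $j_1$ be the first level at which one cell contains $H$. Districts of class at least $j_1+g$ have a single terminal, so their best items are chosen separately. The table at level $j_1+2g$, with even parity at the representative, then gives the optimum.

By the initial rounding, cells of side less than $\epsilon\Delta/(n^2\sqrt d)$ contain at most one black point. The grid of level $j$ separates $H$ with probability at most $2d\Delta/s_j$. Hence the expected number of relevant levels is $O(\log n)$. At each level the cells and the leading edges are found in $O(n)$ time, by refining the previous cells and radix sorting the pairs of cell numbers. This proves (b). □

## Appendix B: Proof of Theorem 2

The notation of this appendix is independent of Sections 3–5. Fix a large absolute constant $K$, and let $t\to\infty$. Put $q=2^t$.

**The points.** Let $V$ be the set of $t\times t$ matrices over $\mathbb F_2$, so that $n=2^{t^2}$. The zero matrix is the depot. Two matrices are *adjacent* if their difference has rank one.

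Map $X$ to $q^{-1/2}\sum_{a\in\mathbb F_2^t}e_{(a,Xa)}$, where the $e_{(a,b)}$ are orthonormal. The images of $X$ and $Y$ have inner product $2^{-\operatorname{rank}(X-Y)}$. By the lemma of Johnson and Lindenstrauss (1984), $n$ Euclidean points embed in dimension $O(\log n)$ with distortion at most $1.001$. We may thus place $V$ in dimension $O(t^2)$ so that adjacent points are at distance in $[1,1.001]$, and all other pairs at distance in $[\sqrt{3/2},2]$.

A *line* is a set $\{X+ab^{\mathsf T}:a\in\mathbb F_2^t\}$ with $b\ne0$ fixed. A *coline* is defined by fixing $a\ne0$ and varying $b$. We use the following facts.

- Lines and colines have $q$ pairwise adjacent points, and each point is on $q-1$ lines.
- Each adjacent pair is on exactly one line and one coline. A line and a coline share at most two points.
- A common neighbor of an adjacent pair lies on its line or its coline. This is because $ab^{\mathsf T}+a'b'^{\mathsf T}$ has rank two when the vectors are nonzero, $a\ne a'$ and $b\ne b'$.
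- Two distinct nonadjacent points have at most six common neighbors. This is because a matrix of rank two is an ordered sum of two matrices of rank one in $|GL_2(\mathbb F_2)|=6$ ways.

**The probabilities.** *Plant* each line $\ell$ independently with probability $K^{-2}/(q-1)$, and let $\xi_\ell$ indicate this event. Put
$$w_x=\frac1{K^2q}+\frac Kq\sum_{\ell\ni x}\xi_\ell,\qquad p_x=1-e^{-w_x}\quad(x\ne o).$$
The mean total weight is $M=n(K^{-1}+K^{-2})/q$, and the mean number of customers per day is $(1-o(1))M$. The mean number of planted lines is $n/(K^2q)\le M/K$.

Consider the tour that visits the planted lines one after another, taking each point at its first occurrence, and then visits the remaining points. On average, only $O(M/K)$ of its daily steps join nonadjacent points. Hence

$$E[\mathrm{OPT}]\le(1.001+O(1/K))M.\tag{6}$$

Let $\tau$ be chosen from $k\le t/(4K^4)$ days. We show that on a new day it makes only $O(M/K)$ steps between adjacent points, on average.

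Cut $\tau$ into blocks of $K^2q$ consecutive points. Only $O(M/K)$ steps pass between blocks or touch the depot. It therefore suffices to bound the sum of $w_xw_y$ over adjacent pairs lying in a common block.

With probability at least $1-2/n$, the following both hold:

- every $w_x$ is at most $w_{\max}=2Kt^2/q$;
- every coline and every unplanted line has total weight at most $3/K$.

For the first, a given point is on $t^2$ or more planted lines with probability at most $K^{-2t^2}\le n^{-2}$. For the second, the other lines contribute to a given line or coline a sum of independent terms. Each term is at most $2K/q$, and the sum has mean at most $1/K$. By Chernoff's bound it exceeds $2/K$ with probability at most $e^{-q/(6K^2)}$, and there are at most $2n$ sets to consider.

The exceptional event contributes at most two steps in expectation, so we restrict attention to its complement.

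**Pairs not on a planted line.** Fix a block of total weight $W\le K^2qw_{\max}$. Let $P=\sum w_xw_y$, taken over its ordered adjacent pairs that are not on a planted line. By the Cauchy–Schwarz inequality,
$$P^2\le W\sum w_xw_yw_{y'},$$
where $(x,y)$ and $(x,y')$ both range over these pairs.

If $y'$ equals $y$ or is adjacent to it, then $y'$ lies on the line or coline of $x,y$. These terms total at most $6P/K$. The other terms total at most $6w_{\max}W^2$. Therefore
$$P\le W\big(6/K+\sqrt{6w_{\max}W}\big)=W\big(6/K+o(1)\big).$$
Summing over the blocks and averaging gives $O(M/K)$.

**Pairs on a planted line.** Let $u_\ell\in[0,1]$ be $q^{-2}$ times the number of ordered pairs of distinct points of $\ell$ that share a block. The sum to be bounded is at most $(2Kt^2)^2\sum_\ell\xi_\ell u_\ell$.

Each point shares its block with fewer than $K^2q$ others, and there are $n(q-1)/q$ lines. So for every tour, the average of $u_\ell$ over all lines is at most $K^2/(q-1)$.

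We may give the procedure, for each day, independent Poisson counts with means $w_x$, since these determine the day. Condition on the status of all lines but $\ell$. The likelihood ratio of the record for $\xi_\ell=1$ against $\xi_\ell=0$ has, under $\xi_\ell=0$, second moment at most
$$\exp\Big(kq\,\frac{(K/q)^2}{1/(K^2q)}\Big)=e^{kK^4}\le\sqrt q.$$
By the Cauchy–Schwarz inequality,
$$E[u_\ell\mid\xi_\ell=1]\le\big(\sqrt q\,E[u_\ell\mid\xi_\ell=0]\big)^{1/2}\le\big(2\sqrt q\,E[u_\ell]\big)^{1/2}.$$
Averaging over $\ell$ and using the concavity of the square root, we get
$$E\sum_\ell\xi_\ell u_\ell=O(Mq^{-1/4}).$$
Since $t^4q^{-1/4}\to0$, these pairs contribute $o(M)$.

**Conclusion.** Averaged over the planting, the expected cost of $\tau$ is at least $(\sqrt{3/2}-O(1/K))M$. Since $\sqrt{3/2}>1.22$, comparison with (6) shows that for large $K$ some planting gives a ratio greater than $6/5$. Taking $t$ to be a sufficiently small constant multiple of $\sqrt d$ proves the theorem. □
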